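\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The LADDER Algorithm: Competing with the Best $k$-Cell Classifier of a Data Stream in $\tO(k)$ Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream classifier has a memory budget, and one would like it to be as accurate as the best model that fits in about the same budget. We show that this is possible for partition-based models. Fix a dictionary of cells, such as the nodes of a tree, in which each point belongs to at most $D$ cells. We give a randomized algorithm that competes with every drifting model made of at most $k$ disjoint labelled cells at a time and $m$ cells overall. With $B$ bits of memory, where $B$ exceeds $k$ by a sufficient polylogarithmic factor, its expected regret is $\tO\bigl(\sqrt{(1+Dk/B)\,mT}\bigr)$ on every stream of length $T$ fixed in advance. For the worst dictionary, we prove that this is optimal up to logarithms whenever it is below $T$, and that the regret is linear if $B\le k/24$. In particular, for trees of polylogarithmic depth, $\tO(k)$ memory gives regret $\tO(\sqrt{kT})$ against the best pruning with $k$ leaves, the same rate as with unlimited memory. The algorithm is not told $k$, $m$ or the set of classes. We derive consequences for decision trees in fixed dimension and for nearest prototype classifiers with a margin.
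\end{abstract}

\section{Introduction}
A classifier for data streams sees each example once, must be ready to predict at any moment, and has a fixed amount of memory. Many nonparametric methods meet the first two requirements by cutting the input space into cells and refining them where labels are hard to predict. The third requirement forces them to throw cells away. Hoeffding trees deactivate their least promising leaves~\cite{vfdt}. The ABACOC algorithm of De Rosa, Orabona and Cesa-Bianchi~\cite{abacoc} covers the stream with balls and deletes a random ball, favouring those with many mistakes. Its authors found this rule effective in experiments, but proved a regret bound only for a variant that grows without limit. They asked for a way of bounding the model size that comes with a theoretical justification.

If there is room for about $k$ cells, the natural benchmark is the best model with $k$ cells, chosen in hindsight. Such a model spends its cells only where the stream needs them, so competing with it means adapting to the local complexity of the problem. With unlimited memory, one can compete with the best $k$-leaf pruning of a binary tree at regret $O(\sqrt{kT})$ by keeping statistics on every node visited~\cite{hs}. Under a budget, the difficulty is that a useful cell may look like noise for a long time, and there may be far more such candidates than places to store them. Even \emph{identifying} a threshold classifier with error within $\alpha$ of the best takes $\Omega(1/\alpha)$ bits in one pass~\cite{tavu}.

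In this paper we show that \emph{predicting} as well as the best model takes little more memory than writing that model down. The cells come from any dictionary in which each point lies in at most $D$ cells. The competing model has at most $k$ disjoint cells, and it may follow concept drift by inserting $m$ cells in total. When the number $B$ of bits exceeds $k$ by a sufficient polylogarithmic factor, we prove that the minimax expected regret for the worst dictionary is
\begin{equation}\label{eq:rate}
\widetilde\Theta\Bigl(\min\Bigl\{T,\ \sqrt{\bigl(1+Dk/B\bigr)\,mT}\Bigr\}\Bigr).
\end{equation}
When $B\le k/24$ it is linear in $T$. For polylogarithmic $D$ there is thus almost no trade-off between memory and accuracy. Slightly below $k$ bits the regret is linear, and a polylogarithmic factor above $k$ it is nearly that of unlimited memory.

Our algorithm, LADDER, is a chain of small layers, each correcting the one before. When its input is wrong, a layer occasionally stores a cell containing the current point, with the right label and one unit of credit. The cell earns a unit whenever it would fix a mistake and pays a unit whenever it would cause one. Each time its credit reaches a new power of two, it climbs one rung of a ladder and evicts the cell on that rung. Hence \emph{a cell can only be evicted by a younger cell that has earned a comparable amount}. This rule has two consequences. Whether a cell would survive does not depend on whether it was sampled. Moreover, if a useful cell keeps being evicted, then the evicting cells are themselves earning. In either case the layer removes a share of the regret in expectation, and the chain removes nearly all of it.

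Our guarantees have three restrictions. They hold in expectation, on streams that are arbitrary but do not react to the learner's random choices. The dictionary is fixed in advance, whereas ABACOC centres its balls on the data. Finally, the logarithmic factors are large, and we make no claim about practical performance.

Section~\ref{s:related} reviews earlier work and Section~\ref{s:setting} sets up the problem. Section~\ref{s:alg} presents the algorithm and its guarantee. Section~\ref{s:proofs} contains the proof, a faster variant and two applications. Section~\ref{s:lower} proves the lower bound, Section~\ref{s:const} treats streams of unbounded length, and Section~\ref{s:concl} lists open questions.

\section{Related Work}\label{s:related}
Three lines of work bear on our problem.

\noindent\textbf{Trees and covers without a budget.} One can compete with the best pruning of a tree~\cite{hs}, with sets of specialists~\cite{specialists}, and with Lipschitz classifiers through flat~\cite{hm,abacoc} or hierarchical~\cite{kc} ball covers. The memory of these methods grows with the number of cells visited, however small the competing model is.

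\noindent\textbf{Kernel methods on a budget.} The Forgetron~\cite{forgetron} and the randomized budget Perceptron~\cite{rbp} store a bounded number of examples. Their mistake bounds are in terms of the hinge loss of a competitor of limited norm, and do not give vanishing regret in the number of mistakes.

\noindent\textbf{Experts in small space.} This is the closest work. Following~\cite{swxz,pz}, Peng and Rubinstein~\cite{pr} obtained regret $\tO(\sqrt{nT/B})$ against $n$ experts, with high probability, for memory $B$ between polylogarithmic and $n$. This matches the lower bound of~\cite{swxz}, and they asked what happens for structured sets of experts. Later papers treat sliding windows~\cite{window} and limits on the number of experts used~\cite{few}. The latter also builds a small module on top of a base predictor. If every $k$-cell model is made an expert, then $n$ is exponential in $k$, and so is the resulting regret bound. Conversely, $n$ binary experts are the case $k=m=2$, $D=n$ of our problem, where~\eqref{eq:rate} gives the rate of~\cite{pr} in expectation. A main difficulty in~\cite{pr} is that sampling an expert alters the later evictions. Our eviction rule avoids this, and we do not use their algorithm.

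To our knowledge, regret $\tO(\sqrt{kT})$ in memory $\tO(k)$ was not known even for the prunings of a balanced binary tree.

We borrow several ingredients. Sampling an item and then tracking it exactly is the sample-and-hold idea of~\cite{ev}. Correcting a classifier on one region at a time appears in~\cite{bounties,prepend}, and chains of weak online learners appear in online boosting~\cite{ogb}. Within a layer we use the Prod update~\cite{prod} with fixed share~\cite{hw}, and a prior that favours the input as in~\cite{sani}. The lower bound is a direct-sum version of Shamir's hide-and-seek argument~\cite{shamir}.

\section{Problem Setting}\label{s:setting}
A stream is a sequence of at most $T$ examples $(x_t,y_t)$, with $x_t$ in a set $\X$. It is fixed before the learner draws its random bits. The labels come from an arbitrary set, which the learner need not know. In round $t$ the learner sees $x_t$, predicts a label, and then sees $y_t$. We write $M$ for its number of mistakes.

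A \emph{dictionary} $\C$ is a finite family of nonempty subsets of $\X$, called \emph{cells}. It has \emph{overlap} $D$ if every point lies in at most $D$ cells. The dictionary is not stored. The learner only needs a routine that lists the cells containing a given point. For dyadic cubes, this amounts to truncating the binary expansions of the coordinates.

A \emph{rule} is a pair $(c,a)$ of a cell and a label. A \emph{model} is a set of rules with pairwise disjoint cells. It is correct on $(x,y)$ if it contains a rule $(c,y)$ with $x\in c$, and it makes a mistake otherwise. For $1\le k\le m$, a \emph{$(k,m)$-sequence} is a sequence of models $F_1,F_2,\dots$ such that
\[
|F_t|\le k \text{ for all } t,\qquad \sum_t |F_t\setminus F_{t-1}|\le m,
\]
where $F_0=\emptyset$. A fixed model with $k$ rules has $m=k$. We write $L$ for the number of rounds in which $F_t$ makes a mistake on $(x_t,y_t)$. The \emph{regret} is $\E[M]-L$. The learner itself need not predict with a model.

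A \emph{word} holds a label or $O(\log(BT|\C|))$ bits, where $B$ is the memory budget. The notations $\tO$ and $\widetilde\Theta$ hide powers of the word length. We write $z^+=\max\{z,0\}$.

\section{Ladders of Rules}\label{s:alg}
LADDER (Algorithm~\ref{alg:main}) takes a horizon $T$ and a \emph{width} $S\ge8$, a power of two, which sets the budget. Let
\begin{equation}\label{eq:params}
J=\lceil\log_2(ST)\rceil,\quad \Lambda=8SJ^4,\quad \delta=\frac{1}{4\Lambda T2^J}.
\end{equation}
There are $\Lambda$ layers, with independent randomness. Each has a \emph{height} $h\le J$ and a \emph{watch set} $H\subseteq\C$. The watch set contains each cell with probability $1/S$, pairwise independently, and is stored as the seed of a hash function.

\begin{algorithm}[t]
\caption{LADDER}\label{alg:main}
\begin{algorithmic}[1]
\Require width $S$, horizon $T$
\For{$r=1,\dots,\Lambda$}
\State Create layer $r$, of height $1+(r\bmod J)$
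\State Draw its watch set
\EndFor
\For{$t=1,2,\dots$}
\State Get $x_t$ and set $b$ to a fixed default label
\For{$r=1,\dots,\Lambda$}
\State $b\gets$ \texttt{Predict}$(x_t,b)$ in layer $r$
\EndFor
\State Predict $b$ and get $y_t$
\State Call \texttt{Update} in each layer, with its own input label
\EndFor
\end{algorithmic}
\end{algorithm}

A layer (Algorithm~\ref{alg:layer}) has rungs $0,\dots,h-1$. Each rung is empty or holds one \emph{token}, which is a rule with a positive integer credit. The layer outputs either its input label, indexed by $\bot$, or the label proposed by one rung. It is \emph{idle} in a round if no cell of $H$ contains $x_t$. It then passes on its input and changes nothing. Credits are updated whether or not a token's proposal was followed.

\begin{algorithm}[t]
\caption{One layer, in a round in which it is not idle}\label{alg:layer}
\begin{algorithmic}[1]
\Require height $h$, watch set $H$, rate $\ve=2^{-h}$
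\Statex Initially the rungs are empty, and the probability vector $w$ on $\{\bot,0,\dots,h-1\}$ has $w_\bot=1$.
\Procedure{\texttt{Predict}}{$x,b$}
\State $a_i\gets b$ for all $i\in\{\bot,0,\dots,h-1\}$
\State $a_i\gets a$ if rung $i$ holds a rule $(c,a)$ with $x\in c$
\State $q_i\gets(1-\delta)w_i+\delta/(h+1)$ for all $i$
\State Draw $i$ from $q$ and \Return $a_i$
\EndProcedure
\Procedure{\texttt{Update}}{$x,b,y$}
\State $g_i\gets\ind{a_i=y}-\ind{b=y}$ for all $i$
\State $w_i\gets q_i(1+\ve g_i)$ for all $i$, then normalize $w$
\State Add $g_i$ to the credit on each occupied rung $i$
\State Delete the tokens with credit $0$
\State Simultaneously for all $i$, move the token on rung $i$ to rung $i+1$ if its credit is $2^{i+1}$
\State Delete any token that stays on a rung where another arrives
\State \emph{Retire} (delete) a token that arrives on rung $h$
\If{$b\ne y$}
\For{each $c\in H$ with $x\in c$, in a fixed order}
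\State With probability $\ve$, overwrite rung $0$ with the rule $(c,y)$ and credit $1$
\EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Fix a dictionary with overlap $D$. LADDER stores at most $8SJ^5$ rules and uses $O(SJ^5)$ words. For every stream of length at most $T$, and every $(k,m)$-sequence with $k\le S/8$ that makes $L$ mistakes on it,
\[
\E[M]\le L+216\sqrt{uL}+8066\,u,
\]
where $u=(1+Dk/S)\,mJ^5$. In particular, the regret is $O(\sqrt{uT})$.
\end{theorem}

The proof is in the next section. The bound holds for all such $k$, $m$ and $L$ at once. The size of the dictionary and the number of classes affect only the word length. Taking the largest $S$ that fits in $B$ bits gives the upper bound in~\eqref{eq:rate}.

\section{Proofs}\label{s:proofs}
No layer is affected by later layers. We may therefore study one layer with its whole input sequence $b_1,b_2,\dots$ fixed. In the first two lemmas the watch set $H$ is fixed too. Note that $J\ge3$ and $\ve\le1/2$.

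An \emph{opportunity} is a pair $(t,c)$ with $c\in H$, $x_t\in c$ and $b_t\ne y_t$. Each opportunity has its own coin, which creates a token with probability $\ve$. Opportunities are ordered as the layer processes them, and a token is \emph{younger} if its opportunity comes later. For an interval $I$ of rounds, let $P(I)$ be the number of opportunities in $I$.

Let $g_{t,i}$ be the value of $g_i$ in round $t$, with $g_{t,i}=0$ in idle rounds. The gain of rung $i$ and the best gain are
\[
A_i(I)=\sum_{t\in I}g_{t,i},\qquad A(I)=\max_{0\le i<h}A_i(I)^+.
\]
A \emph{piece} is a triple $\pi=(c,a,I)$ of a cell, a label and an interval. Its gain is
\[
G_\pi=\sum_{t\in I}\ind{x_t\in c}\bigl(\ind{a=y_t}-\ind{b_t=y_t}\bigr).
\]
The key lemma says that if any watched rule has a large gain, then so does some rung.

\begin{lemma}\label{l:ladder}
For every piece $\pi=(c,a,I)$ with $c\in H$,
\[
G_\pi\le 2J^2\,\E[A(I)]+4J\ve P(I)+9/\ve.
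\]
\end{lemma}
\begin{proof}
Write $G=G_\pi$. We may assume $G>2^h=1/\ve$. Let $N_i$ be the number of arrivals on rung $i$ during $I$, so that $N_0$ counts creations and $N_h$ counts retirements. Let $V_i=2^iN_i$.

\emph{Step 1: older tokens do not affect younger ones.}
Tokens enter at the bottom and climb at most one rung per round, and a token that is caught up with is deleted. So tokens on higher rungs are always older, and a token can be overwritten only by a younger one. Its creation depends only on its own coin. Until it is overwritten, its credit and its moves depend only on the stream and the inputs. By induction from the last opportunity backwards, the histories of all tokens younger than a given opportunity are determined by the coins of the later opportunities.

\emph{Step 2: many opportunities never run out of credit.}
Let $X_t$ be the partial sum, through round $t$, of the sum defining $G$. It starts at $0$ and has steps in $\{-1,0,1\}$. For $v=1,\dots,G$, let $s_v$ be the last round $t\in I$ with $X_{t-1}<v$. Then $s_1<\dots<s_G$ and $X_{s_v}=v$, and $X_t\ge v$ for all $t\in I$ with $t\ge s_v$. The step at $s_v$ is $+1$, so $o_v=(s_v,c)$ is an opportunity, and it creates the rule $(c,a)$ if its coin succeeds.

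While that token is present, its credit after round $t\in I$ is $1+X_t-v\ge1$. At round $s_{v+j-1}$ this quantity equals $j$. Let $v\le G-2^h$. Unless the token is overwritten, it leaves rung $i$ no later than round $s_{v+2^{i+1}-1}$, and it retires during $I$.

\emph{Step 3: evictions require many arrivals.}
Call $v\le G-2^h$ \emph{blocked} if, for some $i<h$, a token younger than $o_v$ arrives on rung $i$ in a round $t$ with
\[
s_v\le t<s_{v+2^{i+1}-1}.
\]
By Step~1, this event is independent of the coin of $o_v$. By Step~2, if $v$ is not blocked and its coin succeeds, its token retires during $I$. Hence $\E[N_h]$ is at least $\ve$ times the expected number of unblocked $v$. That is, this expected number is at most $\E[V_h]$.

For given $t$ and $i$, fewer than $2^{i+1}$ indices $v$ satisfy the displayed inequalities. So at most $2\sum_{i<h}V_i$ indices are blocked. Adding the two counts gives
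\begin{equation}\label{eq:count}
G-2^h\le2\sum_{i=0}^h\E[V_i].
\end{equation}

\emph{Step 4: arrivals must be earned.}
Consider the credit held on rung $i<h$. It is below $2^{i+1}$ when $I$ begins and nonnegative when $I$ ends. During $I$, arrivals bring in $V_i$, predictions add $A_i(I)$, and promotions take out $V_{i+1}$. Deletions take out a nonnegative amount. Therefore
\[
V_{i+1}\le V_i+A_i(I)+2^{i+1},
\]
and so $V_i\le N_0+iA(I)+2^{i+1}$ for all $i\le h$. Since $\E[N_0]=\ve P(I)$, inequality~\eqref{eq:count} yields
\[
G\le 9\cdot2^h+2(h+1)\ve P(I)+h(h+1)\E[A(I)].
\]
The lemma follows from $h\le J$.
\end{proof}

Next we show that the layer collects the gain of its best rung, and does almost no harm when there is nothing to collect. Let $M_{\rm in}$ and $M_{\rm out}$ be the numbers of mistakes of its input and its output.

\begin{lemma}\label{l:gate}
Let $\mathcal{P}$ be a set of pieces, possibly empty, with cells in $H$ and pairwise disjoint intervals. Then
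\begin{multline*}
M_{\rm in}-\E[M_{\rm out}]\ge-\frac1\Lambda\\
+\frac1{2J^2}\sum_{\pi=(c,a,I)\in\mathcal{P}}\Bigl(G_\pi-6J^2\ve P(I)-\frac{21J^3}{\ve}\Bigr).
\end{multline*}
\end{lemma}
\begin{proof}
Condition on the coins of the opportunities. This fixes the gains $g_{t,i}$, the vectors $q_t$ used for prediction, and the updated vectors $w_t$. We drop the idle rounds. The expected number of mistakes saved in round $t$ is $\bar g_t=\sum_iq_{t,i}g_{t,i}$.

Define indices $i_t$ as follows. On the interval $I$ of each piece with $A(I)>0$, use a rung that attains $A(I)$. Everywhere else, and for $i_0$, use $\bot$. This sequence switches at most $2|\mathcal{P}|$ times. The update gives
\[
(1+\ve\bar g_t)\,w_{t,i_t}=q_{t,i_t}(1+\ve g_{t,i_t}),
\]
and the definition of $q_t$ gives
\begin{equation}\label{eq:share}
q_{t,i_t}\ge(1-\delta)^2\Bigl(\frac{\delta}{J+1}\Bigr)^{\ind{i_t\ne i_{t-1}}}w_{t-1,i_{t-1}}.
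\end{equation}
We multiply over $t$, use $w_{0,\bot}=1$, bound the final weight by $1$, and take logarithms. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$,
\begin{multline*}
\sum_t\bar g_t\ge\sum_t\bigl(g_{t,i_t}-\ve g_{t,i_t}^2\bigr)\\
-\frac{2|\mathcal{P}|}{\ve}\ln\frac{J+1}{\delta}-\frac{4\delta T}{\ve}.
\end{multline*}
By~\eqref{eq:params}, we have $4\delta T/\ve\le1/\Lambda$ and $(J+1)/\delta\le43J^54^J\le e^{5J}$.

A rung chosen on $I$ has more gains $+1$ than $-1$ there, and every round with gain $+1$ contains an opportunity. So its squared gains on $I$ sum to at most $2P(I)$. Thus
\[
\sum_t\bar g_t\ge\sum_{(c,a,I)\in\mathcal{P}}\Bigl(A(I)-2\ve P(I)-\frac{10J}{\ve}\Bigr)-\frac1\Lambda.
\]
Now take expectations and apply Lemma~\ref{l:ladder}, using $4J+4J^2\le6J^2$ and $9+20J^3\le21J^3$.
\end{proof}

Inequality~\eqref{eq:share} has a spare factor $1-\delta$. So the layer may store, in place of the next $q$, any probability vector that is at least $(1-\delta)q$ in each coordinate. As $q_i\ge e^{-5J}$, this takes $O(J)$ bits per coordinate.

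We now average over the watch set. Fix a $(k,m)$-sequence with $k\le S/8$ and $L$ mistakes, and let $\kappa=1+Dk/S$.

\begin{lemma}\label{l:layer}
For every fixed input sequence, a layer with a random watch set satisfies
\begin{multline*}
M_{\rm in}-\E[M_{\rm out}]\ge-\frac1\Lambda\\
+\frac1{4SJ^2}\Bigl((1-24J^2\kappa\ve)M_{\rm in}-L-\frac{42J^3m}{\ve}\Bigr)^{+}.
\end{multline*}
\end{lemma}
\begin{proof}
Each insertion of a rule $(c,a)$ defines a piece $(c,a,I)$, where $I$ is the interval until the rule is next removed. Divide the rounds greedily into \emph{epochs}: each is the longest interval with at most $k$ insertions after its first round. An epoch uses at most $2k$ cells. Every epoch but the last accounts for more than $k$ insertions, counted after its first round and through the first round of the next epoch. So there are at most $m/k$ boundaries between epochs. Cutting the pieces at a boundary adds at most $k$ pieces. We are left with at most $2m$ pieces, each inside one epoch.

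For a piece $\pi=(c,a,I)$, let $M_I$ count the input mistakes in $I$, and let $M_\pi$ count those with $x_t\in c$. Put
\[
\bar P_\pi=M_\pi+\frac{DM_I}{S},\quad
Y_\pi=G_\pi-24J^2\ve\bar P_\pi-\frac{21J^3}{\ve}.
\]
Neither quantity depends on $H$. By pairwise independence, $\E[P(I)\mid c\in H]\le\bar P_\pi$.

\emph{Select} a piece with $Y_\pi>0$ if $c\in H$, no other cell used in its epoch is in $H$, and $P(I)\le4\bar P_\pi$. Given $c\in H$, the second condition fails with probability at most $2k/S\le1/4$. The third fails with probability at most $1/4$, by Markov's inequality. So the piece is selected with probability at least $1/(2S)$.

Selected pieces in one epoch share their cell. They have disjoint intervals, because a model does not use a cell twice. Hence Lemma~\ref{l:gate} applies to the selected pieces, and
\[
M_{\rm in}-\E[M_{\rm out}]\ge\frac1{4SJ^2}\sum_\pi Y_\pi^+-\frac1\Lambda.
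\]
It remains to bound $\sum_\pi Y_\pi$ from below. If a cell of $F_t$ contains $x_t$, round $t$ contributes $\ind{b_t\ne y_t}-\ind{F_t\text{ errs}}$ to $\sum_\pi G_\pi$. Otherwise $F_t$ errs and the contribution is $0$, which is at least this difference. So $\sum_\pi G_\pi\ge M_{\rm in}-L$. Each round lies in the intervals of at most $k$ pieces, and $x_t$ lies in the cell of at most one of them. So $\sum_\pi\bar P_\pi\le\kappa M_{\rm in}$. The lemma follows from $\sum_\pi Y_\pi^+\ge(\sum_\pi Y_\pi)^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Each of the $\Lambda$ layers holds at most $J$ tokens, $J+1$ weights and one hash seed. This gives the memory bounds. Let
\[
\ve^*=\min\Bigl\{\frac1{48J^2\kappa},\ \sqrt{\frac{Jm}{\kappa L}}\Bigr\},
\]
where the second term is infinite if $L=0$. We claim that
\begin{equation}\label{eq:final}
\E[M]\le L+48J^2\kappa\ve^*L+168J^3m/\ve^*+2.
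\end{equation}
If $\ve^*<2^{-J}$, the right side exceeds $T$ and the claim is trivial. Otherwise some height $h\le J$ has rate $\ve=2^{-h}\in(\ve^*/2,\ve^*]$. Put $\eta=24J^2\kappa\ve\le1/2$ and
\[
M^*=\frac{L+42J^3m/\ve}{1-\eta}\le(1+2\eta)L+\frac{84J^3m}{\ve}.
\]
Let $M_r$ count the mistakes of the output of layer $r$, with $M_0\le T$ for the default label. Let $\Delta_r=(\E[M_r]-M^*)^+$. Apply Lemma~\ref{l:layer} conditionally on the earlier layers. Every layer satisfies $\Delta_r\le\Delta_{r-1}+1/\Lambda$, and each of the $8SJ^3$ layers of height $h$ satisfies
\[
\Delta_r\le\Bigl(1-\frac1{8SJ^2}\Bigr)\Delta_{r-1}+\frac1\Lambda.
\]
Hence $\Delta_\Lambda\le Te^{-J}+1\le2$, which proves~\eqref{eq:final}.

The second term of~\eqref{eq:final} is at most $48\sqrt{uL}$, and the third is at most $168\sqrt{uL}+8064u$. This is the stated bound. It implies regret $O(\sqrt{uT})$ if $u\le T$, and otherwise the regret is at most $T\le\sqrt{uT}$.
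\end{proof}

\subsection{The FAST-LADDER algorithm}
LADDER visits every layer in every round. This can be avoided when $\C$ is divided into $D$ families, each made of pairwise disjoint cells, such as the levels of a tree.

FAST-LADDER uses~\eqref{eq:params} with $DS$ in place of $S$, and groups the layers into $8DJ^4$ \emph{stages} of $S$ layers. The layers of a stage share one height, and the heights of the stages cycle through $1,\dots,J$. Each stage independently picks a family uniformly at random, and a pairwise independent uniform hash function $\phi$ from cells to $\{1,\dots,S\}$. Its $s$-th layer watches the cells of that family with $\phi(c)=s$.

\begin{theorem}\label{t:fast}
For such a dictionary, FAST-LADDER uses $O(DSJ^5)$ words. Given the cells containing $x_t$, a round takes $O(DJ^5)$ operations on words. The mistake bound of Theorem~\ref{t:main} holds for all $k\le S/8$, with $u=2mJ^5$.
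\end{theorem}
\begin{proof}
In each round at most one layer of a stage is not idle, and one hash evaluation finds it. This gives the running time. It also shows that each layer saves the same number of mistakes as if it were fed the input of its stage, and that these savings add up.

Repeat the proof of Lemma~\ref{l:layer} for one layer of a stage. A cell $c$ is now watched with probability $1/(DS)$. Given this event, the other cells of its family are watched with probability $1/S$, and no further cells are watched. So we may take $\bar P_\pi=M_\pi+M_I/S$ and $\kappa=2$. Summing over the $S$ layers, Lemma~\ref{l:layer} holds for a stage, with $1/(4DJ^2)$ in place of $1/(4SJ^2)$ and $S/\Lambda$ in place of $1/\Lambda$. There are $8DJ^3$ stages of each height, so the proof of Theorem~\ref{t:main} goes through.
\end{proof}

\subsection{Prunings and decision trees}
A labelled pruning of a tree is a model whose cells are its leaves. Take a tree with $D$ levels, and let $S$ be the least power of two with $S\ge8k$. By Theorem~\ref{t:fast}, $O(DkJ^5)$ words give regret $O(\sqrt{kTJ^5})$ against every pruning with $k$ leaves, in time $O(DJ^5)$ per round.

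The tree need not be fixed in advance. Let $\X=\{0,\dots,2^Q-1\}^d$ with $Q\ge1$, and let $\C$ consist of the products of dyadic intervals. These form $(Q+1)^d$ partitions, and every box is a disjoint union of at most $(2Q)^d$ of them. So every axis-parallel decision tree with $n$ leaves is a model with at most $n(2Q)^d$ rules. For fixed $d$, memory $\tO(n)$ therefore gives regret $\tO(\sqrt{nT})$ against \emph{all} such trees. Suppose the competing tree splits, merges or relabels leaves $s$ times, while keeping at most $n$ leaves. Each change inserts at most $2(2Q)^d$ rules, so the regret is $\tO(\sqrt{(n+s)T})$ in the same memory.

\subsection{Nearest prototype classifiers}
The models built by ABACOC classify a point by its nearest centre. We can compete with the best placement of $n$ centres, provided that it is charged for points close to its decision boundary.

Let $(\X,\rho)$ be a metric space with given nested finite partitions $\Pi_0=\{\X\},\Pi_1,\dots,\Pi_Q$, where $Q\ge1$ and the cells of $\Pi_j$ have diameter at most $2^{-j}$. Suppose that, for all $j$ and $r\ge2^{-j}$, the stream points in any ball of radius $r$ occupy at most $C_0(2^jr)^d$ cells of $\Pi_j$. The learner knows neither $C_0$ nor $d$. For dyadic cubes in $[0,1)^d$ with the maximum norm, one can take $C_0=4^d$.

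Let $Z\subseteq\X$ be a set of $n\ge1$ labelled prototypes, and let $\gamma\in(0,1]$. Call $(x,y)$ \emph{$\gamma$-correct} if some $z\in Z$ with label $y$ satisfies
\[
\rho(x,z')>(1+\gamma)\rho(x,z)+2^{-Q}
\]
for every $z'\in Z$ with another label. Let $L_\gamma(Z)$ count the examples that are not $\gamma$-correct.

\begin{corollary}
Run FAST-LADDER on the cells of $\Pi_1,\dots,\Pi_Q$. For all $Z$ and $\gamma$ such that $k=nQC_0(4/\gamma)^d$ is at most $S/8$,
\[
\E[M]\le L_\gamma(Z)+O\Bigl(\sqrt{kJ^5L_\gamma(Z)}+kJ^5\Bigr).
\]
\end{corollary}
\begin{proof}
We use the idea of approximate Voronoi diagrams~\cite{avd}. Starting from the root, split a cell of $\Pi_j$ with $j<Q$ whenever it contains a point at distance less than $2^{-j}/\gamma$ from $Z$. A resulting leaf at level $j$ has a parent that was split, so it lies within distance $2^{2-j}/\gamma$ of one prototype. Hence at most $k$ leaves contain stream points.

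Suppose that a leaf at level $j$ contains $\gamma$-correct examples $x,x'$ with different labels, witnessed by $z,z'$. Adding their two inequalities and using $\rho(x,x')\le2^{-j}$ gives
\[
2^{1-j}>\gamma\bigl(\rho(x,z)+\rho(x',z')\bigr)+2^{1-Q}.
\]
This is false if $j=Q$. It is also false if $j<Q$, because both distances are then at least $2^{-j}/\gamma$. So these leaves can be labelled to form a model with at most $L_\gamma(Z)$ mistakes, and Theorem~\ref{t:fast} applies.
\end{proof}

\section{A Matching Lower Bound}\label{s:lower}
The learners in this section keep at most $B$ bits between rounds. They may know the round number, compute without limit, and read an unlimited random string for free.

\begin{theorem}\label{t:lower}
There is an absolute constant $c_0>0$ with the following property. For all integers $2\le k\le m\le T$ and $D,B\ge1$, there is a dictionary with overlap $D$ and at most $kD$ cells on which every such learner has regret at least
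\[
c_0\min\Bigl\{T,\ \sqrt{(1+Dk/B)\,mT}\Bigr\}
\]
for some binary stream and some $(k,m)$-sequence. If $B\le k/24$, the regret is at least $T/4$ for some stream and some fixed model with at most $k$ rules.
\end{theorem}

\begin{proof}
Let $n=\lfloor k/2\rfloor\ge k/3$ and $\X=\{1,\dots,n\}\times\{\pm1\}^D$. We call the first coordinate the \emph{block}. For each block $i$, coordinate $j$ and sign $a$, the dictionary has the cell $\{(i,z):z_j=a\}$. Labels are signs, and we may assume that predictions are too. Our competing models use two complementary cells in each block.

The streams will be random, so we may fix the random string of the learner. A prediction $\hat y$ is wrong with probability $(1-\E[\hat yy])/2$, and we call $\E[\hat yy]$ its \emph{advantage}. We use the following fact. If $\xi$ is a vector of independent fair signs and $\sigma$ is any random variable, then
\begin{equation}\label{eq:info}
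\sum_j\E\bigl[\E[\xi_j\mid\sigma]^2\bigr]\le2\sum_j\mathrm{I}(\sigma;\xi_j)\le2\,\mathrm{I}(\sigma;\xi).
\end{equation}
Here $\mathrm{I}$ is mutual information in nats. The first step is Pinsker's inequality, and the second uses independence.

\emph{Very small memory.} Give block $i$ a fixed fair label $\xi_i$. In each round, visit a uniformly random block with $z=(1,\dots,1)$. Some fixed model makes no mistakes. Apply~\eqref{eq:info} with $\sigma$ the memory state before a round. By Cauchy--Schwarz, the advantage of the learner is at most $\sqrt{2B/n}$. If $B\le k/24$, this is at most $1/2$, and the regret is at least $T/4$.

\emph{A common schedule.} For the other two constructions, use $p=\lfloor m/k\rfloor$ phases of $\tau=\lfloor T/(np)\rfloor$ sweeps each. A sweep visits blocks $1,\dots,n$ in order. The competing model changes only between phases, so it is a $(k,m)$-sequence. We have $np\ge m/6$ and $np\tau\ge T/2$. Leftover rounds get independent fair labels and add no expected regret.

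\emph{The statistical term.} Let all labels be independent and fair. In each block and phase, let the model predict the majority label. By Khintchine's inequality, the expected regret is at least $np\sqrt{\tau/8}\ge\sqrt{mT/96}$.

If $B>k/24$ and $D<16$, then $1+Dk/B\le385$. So it remains to prove a lower bound of order $\min\{T,\sqrt{DkmT/B}\}$ for $D\ge16$.

\emph{The memory term.} Let
\[
\beta=\min\Bigl\{\frac12,\ \sqrt{\frac{nD}{128\,\tau B}}\Bigr\}.
\]
In each phase draw fresh independent $\theta_1,\dots,\theta_n$. Each is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,D\}$. In sweep $s$ and block $i$, draw a fair label $y$ and an independent vector $\xi^{s,i}$ of $D$ independent signs. Coordinate $j$ has mean $\beta$ if $j=\theta_i$, and mean $0$ otherwise. The example is $((i,z),y)$ with $z=y\,\xi^{s,i}$. Then $z$ is uniform, and $\E[y\mid z,\theta]$ equals $\beta z_{\theta_i}$, or $0$ if $\theta_i=0$. The model predicts $z_{\theta_i}$ in block $i$, or $z_1$ if $\theta_i=0$. Its advantage is $\beta/2$.

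Consider one phase and condition on the memory state at its start, which is independent of $\theta$. Let $\sigma_s$ be the state after sweep $s$. Fix a block $i$ and the values $\theta_{-i}$ of the other blocks. Let $P_j$ be the law of $(\sigma_1,\dots,\sigma_\tau)$ when $\theta_i=j$, and write $\E_j$ for expectation in that case.

Under $\theta_i=j\ge1$, the data of sweep $s$ have density $1+\beta\xi^{s,i}_j$ relative to $\theta_i=0$. So, given $\sigma_{<s}$, the likelihood ratio of $\sigma_s$ is $1+\beta\mu_{s,j}$, where $\mu_{s,j}=\E_0[\xi_j^{s,i}\mid\sigma_{\le s}]$. Since $\E_0[\mu_{s,j}]=0$,
\begin{align*}
\KL(P_0\|P_j)&=-\sum_s\E_0\ln(1+\beta\mu_{s,j})\\
&\le\beta^2\sum_s\E_0[\mu_{s,j}^2].
\end{align*}
Sum over $j$, apply~\eqref{eq:info} conditionally on $\sigma_{<s}$, and average over $\theta_{-i}$. As $\theta_i=0$ has probability $1/2$, we obtain
\[
\E_{\theta_{-i}}\sum_{j=1}^D\KL(P_0\|P_j)\le4\beta^2\sum_s\mathrm{I}(\sigma_s;\xi^{s,i}\mid\sigma_{<s},\theta).
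\]
Given $\sigma_{<s}$ and $\theta$, the vectors $\xi^{s,1},\dots,\xi^{s,n}$ are independent. So for each $s$ these information terms sum over $i$ to at most the entropy of $\sigma_s$, which is at most $B$. The average $\bar K$ of $\KL(P_0\|P_j)$ over $i$, $j$ and $\theta_{-i}$ therefore satisfies
\[
\bar K\le\frac{4\beta^2\tau B}{nD}\le\frac1{32}.
\]

In sweep $s$ and block $i$, the learner predicts $\psi(z)$ for a sign-valued function $\psi$ determined by its current state. Let $\hat\psi_j=\E_z[\psi(z)z_j]\in[-1,1]$. Bessel's inequality gives $\sum_j\hat\psi_j\le\sqrt D$. The advantage is $\beta\,\E_j[\hat\psi_j]$ if $\theta_i=j\ge1$, and $0$ if $\theta_i=0$.

Given $\theta_{-i}$, the function $\psi$ is obtained from $\sigma_{s-1}$ and fresh data of other blocks, whose law does not depend on $\theta_i$. By data processing and Pinsker's inequality,
\[
\E_j[\hat\psi_j]\le\E_0[\hat\psi_j]+\sqrt{2\,\KL(P_0\|P_j)}.
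\]
By Jensen's inequality, the average advantage in a sweep is at most $\frac\beta2\bigl(D^{-1/2}+\sqrt{2\bar K}\bigr)\le\beta/4$. The expected regret is thus at least $\beta np\tau/8\ge\beta T/16$. Finally $n/\tau\ge n^2p/T\ge km/(18T)$, which gives the required order.
\end{proof}

The first two constructions use only $n$ disjoint cells. So $\Omega(k)$ memory is needed for sublinear regret, and regret $\Omega(\sqrt{mT})$ is unavoidable, on \emph{every} dictionary that contains $k$ disjoint cells.

\section{Constant Model Size}\label{s:const}
The memory in Theorem~\ref{t:main} grows polylogarithmically with the horizon. If a fixed excess error rate $\alpha$ is acceptable, it need not grow at all.

\begin{corollary}
Fix a dictionary with overlap $D$, an integer $k\ge1$ and $\alpha\in(0,1)$, and let $\lambda=\log_2^5(2Dk/\alpha)$. There are $T_0=O(Dk\lambda/\alpha^2)$ and a learner using $O(k\lambda)$ words, whose length does not depend on the length of the stream, such that
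\[
\E[M]\le L+\alpha(T+T_0)
\]
on every stream of every length $T$. Here $L$ is the number of mistakes of the best model with at most $k$ rules.
\end{corollary}
\begin{proof}
Let $S$ be the least power of two with $S\ge8k$, and let $T_0=\lceil CDk\lambda/\alpha^2\rceil$ for a constant $C\ge2$. Run LADDER with horizon $T_0$ and restart it every $T_0$ rounds. Then $J^5=O(\lambda\log^5C)$. By Theorem~\ref{t:main}, each run has regret $O(\sqrt{DkJ^5T_0})$, which is at most $\alpha T_0$ if $C$ is large enough. There are at most $1+T/T_0$ runs.
\end{proof}

For thresholds on a domain of size $\Theta(1/\alpha)$, the dictionary of dyadic intervals has $k,D=O(\log(2/\alpha))$. So a number of bits polylogarithmic in $1/\alpha$ gives limiting excess error rate at most $\alpha$, although naming a threshold of that quality takes $\Omega(1/\alpha)$ bits~\cite{tavu}.

\section{Conclusion and Future Works}\label{s:concl}
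For fixed dictionaries and streams fixed in advance, the size of a stream classifier can be bounded at almost no cost in accuracy. A learner storing $\tO(k)$ rules competes in expectation with every drifting model of $k$ disjoint cells. For polylogarithmic overlap it does so at the rate of unlimited memory, up to logarithms. For general overlap, \eqref{eq:rate} gives the worst-case trade-off.

Three questions remain open. The first is how far the factor $J^5$ can be reduced, which will decide whether the method is useful in practice. The second is whether similar guarantees hold for overlapping balls centred on the data, when the metric is accessible only through distance evaluations. The third is whether Theorem~\ref{t:main} holds with high probability.

\end{document}
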